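\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\cY{\mathcal{Y}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\sH{\mathsf{H}}
\newcommand{\defn}{\mathrel{\stackrel{\Delta}{=}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Packing Lemma for Parity-Check Ensembles with Uniform Binary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random codes of length $n$ and rate $R$ are drawn from a random coset $\{x^n: x^n\sH^T=S\}$ of a fixed parity-check matrix $\sH$ and used on a binary-input discrete memoryless channel with maximum-likelihood decoding. Ar{\i}kan showed that the constraint costs at most $\frac1nI(S;Y^n)$ in rate. Here its cost in error exponent is determined for the uniform input distribution. Let $I=I(X;Y)$ and $\theta=1-I(S;Y^n)/(nI)$. It is shown that, whenever $\theta>0$, the probability of error is at most $\exp\{-n\theta E_r(R/\theta)\}$, where $E_r$ is the random-coding exponent. For $R<\theta I$, the worst exponent among all matrices with a given limiting $\theta$ is exactly $\theta E_r(R/\theta)$, and the best is exactly $\min\{E_r(R),\theta I-R\}$. In particular, with uniform inputs the polar parity-check ensemble has exponent exactly $E_r(R)$ at every rate below $I$. For non-uniform inputs the bound can fail. In that case an explicit exponent is given, and $E_r(R)$ is shown to be attained on most cosets of a polar code designed for a tilted input distribution.
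\end{abstract}

\section{Introduction}

A packing lemma tells how many random codewords a channel can keep apart, and how reliably. For independent codewords the answer is the mutual information $I$ together with Gallager's exponent $E_r(R)$ \cite{Gallager}. Ar{\i}kan \cite{Packing} asked what remains when all codewords must share the same values $S$ on a fixed set of parity checks. He proved that the probability of error decays exponentially at rates below $I-\frac1nI(S;Y^n)$, and that the penalty $\frac1nI(S;Y^n)$ tends to zero for the parity checks of a polar code. His exponent comes from typicality decoding and a bounded-difference inequality, and it leaves open how much reliability the constraints take away.

This paper answers that question for uniform inputs and maximum-likelihood (ML) decoding. If the parity checks use up a fraction $1-\theta$ of the mutual information, then they cost at most the same fraction of the block length in Gallager's bound. This holds for every binary-input channel and every matrix, and it cannot be improved for any $\theta$. For polar parity checks $\theta\to1$, so no exponent is lost at all.

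Several earlier results are close to this one. The bound of Shulman and Feder \cite{SF} has the form $E_r(R+\mbox{penalty})$, with a penalty computed from the weight spectrum. For the polar ensemble on a noisy channel that penalty does not vanish, because polar codes contain words of weight $o(n)$. Hassani, Kudekar, Mondelli, and Urbanke \cite{HKMU} bound the conditional R\'enyi entropy of any linear code on a symmetric channel by its value on the erasure channel with the same Bhattacharyya parameter $Z$. This yields exponents at rates below $(1-Z)\ln 2$, but not between that rate and $I$. The endpoint $\rho=1$ of our main inequality (Lemma~\ref{Lemma:Main}) can be deduced from the weight-enumerator bound of \cite{HSS} and the extremality of the erasure channel \cite{GNSW}. High rates require $0<\rho<1$, and that range is our contribution. Related comparisons concern one channel use \cite{GLM}, one R\'enyi order \cite{Hirche}, or Shannon information \cite{EOS}. Wu \cite{Wu} proved that time sharing is extremal in a different problem on linear codes, namely lossy compression.

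Section~\ref{Sect:Standard} recalls the unconstrained exponent. Section~\ref{Sect:Constraints} proves the packing lemma, shows that it is tight, and treats non-uniform inputs. Section~\ref{Sect:Polar} applies the results to polar matrices, and Sect.~\ref{Sect:Summary} summarizes.

\section{Standard random-coding exponent}\label{Sect:Standard}

Logarithms are natural. The channel $w(y|x)$ has input alphabet $\F_2$ and a finite output alphabet $\cY$. We fix an input distribution $q$, let $(X,Y)\sim q(x)w(y|x)$, and assume $I\defn I(X;Y)>0$. A code of rate $R>0$ has $M=\lceil e^{nR}\rceil$ equally likely messages. Throughout,
$$
0<\rho\le 1,\qquad \alpha\defn 1/(1+\rho)\in[1/2,1).
$$

Suppose that the codewords are pairwise independent with common law $\mu$. Given the transmitted word $x^n$ and the output $y^n$, the probability of an ML error is at most $e^{nR}\sum_{\tilde x^n}\mu(\tilde x^n)\big(w^n(y^n|\tilde x^n)/w^n(y^n|x^n)\big)^\alpha$. Being a probability, it is also at most the $\rho$th power of this number. Averaging gives Gallager's bound
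\begin{equation}\label{Eq:Gallager}
P_e\le e^{n\rho R}\sum_{y^n}\Big(\sum_{x^n}\mu(x^n)w^n(y^n|x^n)^\alpha\Big)^{1+\rho}.
\end{equation}
For $\mu=q^n$ it yields $P_e\le e^{-nE_r(R)}$, where
$$
E_0(\rho)\defn-\ln\sum_y\Big(\sum_xq(x)w(y|x)^{\alpha}\Big)^{1+\rho},\qquad
E_r(R)\defn\max_{0\le\rho\le1}[E_0(\rho)-\rho R].
$$
We use the following facts from \cite[Ch.~5]{Gallager}. The function $E_r$ is continuous and satisfies $0<E_r(R)\le I-R$ for $R<I$. It has slope $-1$ below the critical rate $R_{\rm cr}=E_0'(1)$. If the channel is symmetric and $q$ is uniform, then by the sphere-packing bound no sequence of codes of rate $R>R_{\rm cr}$ has an exponent larger than $E_r(R)$.

We also need Arimoto's conditional entropy and the R\'enyi divergence,
$$
H_\alpha(A|B)\defn\frac1\rho\ln\sum_b\Big(\sum_ap_{A,B}(a,b)^\alpha\Big)^{1+\rho},\qquad
D_\alpha(P\|Q)\defn\frac1{\alpha-1}\ln\sum_zP(z)^\alpha Q(z)^{1-\alpha}.
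$$
The latter satisfies \cite[Thm.~30]{vEH}
\begin{equation}\label{Eq:Variational}
D_\alpha(P\|Q)=\min_{\tilde P}\Big[D(\tilde P\|Q)+\frac1\rho D(\tilde P\|P)\Big].
\end{equation}

\section{Random coding under parity-check constraints}\label{Sect:Constraints}

\subsection{The code ensemble}

The ensemble is that of \cite{Packing}. Let $\sH\in\F_2^{r\times n}$ have rank $r$ (dependent rows may be deleted), and put $k=n-r$ and $\cK_s=\{x^n:x^n\sH^T=s\}$. First $S$ is drawn from $p_S(s)=q^n(\cK_s)$. Given $S=s$, the codewords are drawn independently from $q_s\defn q^n(\,\cdot\,|\cK_s)$. The transmitted word $X^n$ and the output $Y^n$ then consist of $n$ independent copies of $(X,Y)$, and $S=X^n\sH^T$.

Let $P_e(s)$ be the average probability of ML error given $S=s$, and let $P_e=\E P_e(S)$. Define
\begin{equation}\label{Eq:theta}
\theta\defn1-\frac{I(S;Y^n)}{nI}=\frac{I(X^n;Y^n|S)}{nI}\in[0,1].
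\end{equation}
The rate condition of \cite{Packing} is $R<\theta I$.

\begin{theorem}\label{Thm:Packing}
Let $q$ be uniform. For every $n$, $\sH$, and $R$,
\begin{equation}\label{Eq:Packing}
P_e\le\exp\Big\{-n\max_{0\le\rho\le1}\big[\theta E_0(\rho)-\rho R\big]\Big\}.
\end{equation}
For $\theta>0$ the maximum equals $\theta E_r(R/\theta)$. The bound remains valid if the codewords are only pairwise independent given $S$.
\end{theorem}

\subsection{Reduction to an entropy inequality}

The theorem rests on the following comparison of R\'enyi and Shannon entropies, in which $X$ need not be uniform.

\begin{lemma}\label{Lemma:Main}
Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ on $\F_2\times\cY$ with $H(X|Y)<\ln2$, and let $S=X^n\sH^T$. Then
\begin{equation}\label{Eq:Main}
k\ln2-H_\alpha(X^n|S,Y^n)\ge t\,\big[k\ln2-H(X^n|S,Y^n)\big],\qquad
t\defn\frac{\ln2-H_\alpha(X|Y)}{\ln2-H(X|Y)}\le1.
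\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Thm:Packing}, given Lemma~\ref{Lemma:Main}]
For uniform $q$ we have $p_S(s)=2^{-r}$, and $q_s=2^{-k}$ on $\cK_s$. Averaging \eqref{Eq:Gallager} with $\mu=q_s$ over $s$ gives
$$
P_e\le\exp\big\{n\rho R-\rho\,[k\ln2-H_\alpha(X^n|S,Y^n)]\big\}.
$$
In \eqref{Eq:Main} we have $t=E_0(\rho)/(\rho I)$ and $k\ln2-H(X^n|S,Y^n)=n\theta I$. Hence $P_e\le\exp\{n\rho R-n\theta E_0(\rho)\}$.
\end{proof}

We prove Lemma~\ref{Lemma:Main} in three steps. On binary symmetric channels (BSCs), R\'enyi information is bounded below by Shannon information on noisier BSCs (Sect.~\ref{Sect:Order}). For a linear code, scaling all the capacities by $t$ retains at least a fraction $t$ of the Shannon information (Sect.~\ref{Sect:Scaling}). A general channel is then handled as a mixture of BSCs (Sect.~\ref{Sect:Mixture}).

\subsection{From R\'enyi to Shannon information}\label{Sect:Order}

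In this part and the next, bits are written as signs, so $\cK_0$ is a subgroup of $\{\pm1\}^n$. For $h>0$ let $B_h(z|v)=e^{hvz}/(2\cosh h)$, a BSC with input $v$ and output $z$. Put
$$
\psi(u)\defn\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u)=\sup_\zeta\,[u\zeta-\ln\cosh\zeta].
$$
The capacity of $B_h$ and its derivative are
$$
c(h)\defn\psi(\tanh h),\qquad c'(h)=h/\cosh^2h.
$$
The divergence $D_\alpha$ of $B_h(\cdot|v)$ from the uniform law is
$$
c_\alpha(h)\defn\frac1\rho\big[\ln\cosh h-(1+\rho)\ln\cosh\alpha h\big],\qquad 0<c_\alpha(h)\le c(h).
$$

Let $V^n$ be uniform on $\cK_0$. For $\lambda\in(0,\ln2)^n$, let $J(\lambda)$ be the mutual information between $V^n$ and the outputs of independent BSCs of capacities $\lambda_1,\dots,\lambda_n$. For $W=\prod_iB_{h_i}$, define
$$
\Gamma(h_1,\dots,h_n)\defn-\frac1\rho\ln\sum_{z^n}\Big(2^{-k}\sum_{v^n\in\cK_0}W(z^n|v^n)^\alpha\Big)^{1+\rho}.
$$
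We begin with one channel use and an arbitrary prior.

\begin{lemma}\label{Lemma:One}
Let $\sigma\in(0,1)$ solve $\psi(\sigma)=c_\alpha(h)$. If $V$ is a sign with mean $m$ and $Q$ is a positive distribution on $\{\pm1\}$, then
$$
\E D_\alpha\big(B_h(\cdot|V)\|Q\big)\ge\psi(\sigma)-\psi(\sigma m).
$$
The right side is the mutual information of $V$ across the BSC of capacity $c_\alpha(h)$.
\end{lemma}

\begin{proof}
Put $\nu=1/(1-\alpha)\ge2$ and $\tau=\tanh\alpha h$. Write $Q(z)=e^{\nu uz}/(2\cosh\nu u)$, and define $x\in(-\alpha h,\alpha h)$ by $\tanh x=\tau\tanh u$. Let
$$
p_\pm(x)=\cosh x\pm\tau^{-1}\sinh x=e^{\pm u}\,\frac{\cosh x}{\cosh u},\qquad F(x)=\tfrac12\big(p_+^\nu+p_-^\nu\big).
$$
Since $\cosh(\alpha h+vu)=e^{vx}\cosh(\alpha h)\cosh u/\cosh x$, substitution gives
\begin{equation}\label{Eq:DF}
D_\alpha\big(B_h(\cdot|v)\|Q\big)=\psi(\sigma)+\ln F(x)-\nu vx.
\end{equation}
As $F$ and $\psi$ are even, it suffices to show that
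\begin{equation}\label{Eq:Goal}
\nu mx-\ln F(x)\le\psi(\sigma m),\qquad 0\le m\le1,\quad0\le x<\alpha h.
\end{equation}
The case $m=1$ follows from \eqref{Eq:DF} and $D_\alpha\ge0$.

From $p_\pm''=p_\pm$ and $(p_\pm')^2=p_\pm^2+\tau^{-2}-1$ we get
$$
\frac{F''}{F}=\nu^2+\nu(\nu-1)\,\frac{\tau^{-2}-1}{\cosh^2x}\cdot\frac{\cosh^2u\,\cosh((\nu-2)u)}{\cosh\nu u}.
$$
For $u\ge0$ the last fraction has logarithmic derivative $2\tanh u+(\nu-2)\tanh((\nu-2)u)-\nu\tanh\nu u\le0$. So $F''/F$ is nonincreasing on $[0,\alpha h)$.

Let $G(x)=\cosh(\nu x/\sigma)$. The function $F'G-FG'$ vanishes at $0$. Its derivative $FG\,(F''/F-\nu^2/\sigma^2)$ can change sign only from positive to negative, so the same is true of $F'G-FG'$. Thus $F/G$ starts at $1$ and is first nondecreasing and then nonincreasing, where either phase may be absent.

We have $\psi(\sigma m)=\sup_{x\in\mathbb R}[\nu mx-\ln G(x)]$. For $m=1$ the supremum is attained at $x_0=\sigma\artanh(\sigma)/\nu$. Since $c_\alpha(h)\le c(h)$, we have $\artanh\sigma\le h$, and so $x_0<(1-\alpha)h\le\alpha h$. The case $m=1$ of \eqref{Eq:Goal} at $x_0$ says that $F(x_0)\ge G(x_0)$. Hence $F\ge G$ on $[0,x_0]$, which proves \eqref{Eq:Goal} there. For $x>x_0$, the case $m=1$ gives
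$$
\nu mx-\ln F(x)\le\psi(\sigma)-\nu(1-m)x_0=\nu mx_0-\ln G(x_0)\le\psi(\sigma m).
$$
This completes the proof.
\end{proof}

The passage to $n$ uses relies on the telescoping argument behind the Csisz\'ar sum identity \cite{EGK}.

\begin{lemma}\label{Lemma:Order}
$\Gamma(h_1,\dots,h_n)\ge J\big(c_\alpha(h_1),\dots,c_\alpha(h_n)\big)$.
\end{lemma}

\begin{proof}
Let $Q(z^n)$ be the distribution proportional to the summand in the definition of $\Gamma$. It is invariant under multiplication by $\cK_0$, so $D_\alpha(W(\cdot|v^n)\|Q)$ is the same for all $v^n\in\cK_0$. Averaging $\sum_{z^n}W(z^n|v^n)^\alpha Q(z^n)^{1-\alpha}$ over $v^n$ shows that the common value is $\Gamma$.

Given $V^n$, draw $\tilde Z^n$ from the minimizer in \eqref{Eq:Variational}, which is proportional to $W^\alpha Q^{1-\alpha}$ and hence positive. Replacing $Q$ by the law of $\tilde Z^n$ can only lower the average of the first divergence in \eqref{Eq:Variational}. Therefore
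$$
\Gamma\ge H(\tilde Z^n)-\Big(1+\frac1\rho\Big)H(\tilde Z^n|V^n)-\frac1\rho\sum_i\E\ln B_{h_i}(\tilde Z_i|V_i).
$$
Let $Z^n$ be the output of the BSCs of capacities $c_\alpha(h_i)$, independent of $\tilde Z^n$ given $V^n$, and put $L_i=(\tilde Z^{i-1},Z_{i+1}^n)$. Telescoping $H(\tilde Z^i,Z_{i+1}^n)$ over $i$ gives
$$
H(\tilde Z^n)-H(Z^n)=\sum_i\big[H(\tilde Z_i|L_i)-H(Z_i|L_i)\big].
$$
Conditional independence gives
$$
H(\tilde Z^n|V^n)=\sum_iH(\tilde Z_i|L_i,V^n)\le\sum_iH(\tilde Z_i|L_i,V_i),\qquad
H(Z^n|V^n)=\sum_iH(Z_i|L_i,V_i).
$$
Combining these relations, we find that $\Gamma-I(V^n;Z^n)$ is at least
$$
\sum_i\Big\{\E\Big[D\big(p_{\tilde Z_i|L_i,V_i}\|p_{\tilde Z_i|L_i}\big)+\frac1\rho D\big(p_{\tilde Z_i|L_i,V_i}\|B_{h_i}(\cdot|V_i)\big)\Big]-I(V_i;Z_i|L_i)\Big\}.
$$
By \eqref{Eq:Variational}, the expectation is at least $\E D_\alpha(B_{h_i}(\cdot|V_i)\|p_{\tilde Z_i|L_i})$. By Lemma~\ref{Lemma:One}, applied for each value of $L_i$, this is at least $I(V_i;Z_i|L_i)$.
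\end{proof}

\subsection{Scaling the capacities}\label{Sect:Scaling}

\begin{lemma}\label{Lemma:Scaling}
(a) In each coordinate separately, $J$ is convex with derivative in $[0,1]$.

(b) For $0<t\le1$, we have $J(t\lambda)\ge tJ(\lambda)$.
\end{lemma}

\begin{proof}
Write $\lambda_j=c(h_j)$ and $\sigma_j=\tanh h_j$, and let $Z^n$ be the channel output.

(a) Let $m=\E[V_j|Z_l:l\ne j]$. By the chain rule, $J$ equals $\lambda_j-\E\psi(\sigma_jm)$ plus a term that does not depend on $\lambda_j$. Thus
$$
\partial J/\partial\lambda_j=1-\E\big[|m|\artanh(|m|\tanh h_j)\big]/h_j.
$$
The function $h\mapsto\artanh(|m|\tanh h)$ vanishes at $0$. Its derivative $|m|/(1+(1-m^2)\sinh^2h)$ is nonincreasing and lies in $[0,1]$. Its ratio to $h$ therefore has the same two properties, which proves (a).

(b) We show that $\sum_j\lambda_j\,\partial J/\partial\lambda_j\le J$ at every point, so that $J(t\lambda)/t$ is nonincreasing in $t$. Number the coordinates so that $h_1\ge\dots\ge h_n$ at the point in question. Let
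$$
\phi_i=\ln\big(2\,p(Z_i|Z^{i-1})\big),\qquad T_i=\E\phi_i.
$$
Then $J=\sum_i\lambda_i-\sum_iT_i$, and $T_i$ depends only on $h_1,\dots,h_i$. It is enough to prove, for each $i$, that
\begin{equation}\label{Eq:Ti}
\sum_{j\le i}\lambda_j\,\partial T_i/\partial\lambda_j\ge T_i.
\end{equation}
We compare both sides with the variance of $\phi_i$.

Fix $j\le i$ and abbreviate $h=h_j$, $\sigma=\sigma_j$. Put $u=\sigma\E[V_j|Z_l:l\le i,\,l\ne j]$. Put $\bar u=\sigma\E[V_j|Z_l:l<i,\,l\ne j]$ if $j<i$, and $\bar u=0$ if $j=i$. Factoring the conditional law of $Z_j$ out of $p(Z^i)$ and, for $j<i$, out of $p(Z^{i-1})$ gives
\begin{equation}\label{Eq:phi}
\phi_i=\ln(1+Z_ju)-\ln(1+Z_j\bar u)+\phi^\circ,
\end{equation}
where $\phi^\circ$ involves neither $Z_j$ nor $h_j$. So $T_i=\E\psi(u)-\E\psi(\bar u)+\E\phi^\circ$. With $K(u)=u\artanh u$, differentiation yields
$$
h\,\frac{\partial T_i}{\partial h}=(1-\sigma^2)\,\frac h\sigma\,\E\big[K(u)-K(\bar u)-K'(\bar u)(u-\bar u)\big].
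$$
The last term could be inserted because it has mean zero: for $j<i$, $\bar u$ is a conditional expectation of $u$, and for $j=i$, $K'(0)=0$.

Let $d_j=\artanh u-\artanh\bar u$. The expression in brackets equals $\sinh^2d_j-u(\sinh d_j\cosh d_j-d_j)$. Since $|u|\le\sigma$, it is at least
$$
\sinh^2d_j-\sigma\big(\sinh|d_j|\cosh d_j-|d_j|\big)
=\frac\sigma h\,d_j^2+\frac{\cosh x-\cosh h-\frac{\sinh h}{2h}(x^2-h^2)}{2\cosh h},
$$
where $x=2|d_j|-h$. The last numerator is nonnegative, because $s\mapsto\cosh\sqrt s$ is convex and lies above its tangent at $s=h^2$. Thus
\begin{equation}\label{Eq:Derivative}
h_j\,\partial T_i/\partial h_j\ge(1-\sigma_j^2)\,\E d_j^2\ge0.
\end{equation}

Now we use linearity. The law of $Z^n$ is invariant under multiplication by $\cK_0$. Hence $\phi_i$ is a function of the noise signs $\xi_l=V_lZ_l$ alone, and these are independent with means $\sigma_l$. By \eqref{Eq:phi}, flipping $\xi_j$ changes $\phi_i$ by $\pm2d_j$. The Efron--Stein inequality \cite{BLM} bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. So
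\begin{equation}\label{Eq:ES}
\Var\phi_i\le\sum_{j\le i}(1-\sigma_j^2)\,\E d_j^2\le\sum_{j\le i}h_j\,\partial T_i/\partial h_j.
\end{equation}

For a lower bound on the variance, let $\varepsilon(g)=gc'(g)/c(g)$. Its numerator and denominator vanish at $0$, and the ratio of their derivatives, $2-2g\tanh g$, is decreasing. Hence $\varepsilon$ is decreasing. Given $Z^{i-1}$, the sign $Z_i$ has mean $\pm\tanh g$ for some $g\in[0,h_i]$. Then $\phi_i$ has conditional mean $c(g)$ and conditional variance $g^2/\cosh^2g=gc'(g)\ge\varepsilon(h_i)c(g)$. Consequently $\Var\phi_i\ge\varepsilon(h_i)T_i$.

Finally, $\varepsilon(h_j)\le\varepsilon(h_i)$ for $j\le i$ by our ordering. With \eqref{Eq:Derivative} and \eqref{Eq:ES} this gives
$$
\sum_{j\le i}\lambda_j\frac{\partial T_i}{\partial\lambda_j}
=\sum_{j\le i}\frac{h_j}{\varepsilon(h_j)}\frac{\partial T_i}{\partial h_j}
\ge\frac{\Var\phi_i}{\varepsilon(h_i)}\ge T_i,
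$$
which is \eqref{Eq:Ti}.
\end{proof}

\subsection{General binary-input channels}\label{Sect:Mixture}

\begin{lemma}\label{Lemma:Mixture}
Let $h$ be a random variable with finitely many values in $(0,\infty)$, and define $t$ by $\E e^{-\rho c_\alpha(h)}=e^{-\rho t\E c(h)}$. Then $0<t\le1$. For every convex $f$ on $(0,\ln2)$ with slopes in $[0,1]$,
$$
\E e^{-\rho f(c_\alpha(h))}\le e^{-\rho\E f(tc(h))}.
$$
\end{lemma}

\begin{proof}
The range of $t$ follows from Jensen's inequality and $0<c_\alpha\le c$. Put $a=\rho c_\alpha(h)$ and $b=\rho tc(h)$, so that $\E e^{-a}=e^{-\E b}$. Differentiation gives
$$
\frac1{c'(h)}\,\frac{d}{dh}\big(1-e^{-\rho c_\alpha(h)}\big)=\cosh^\rho(\alpha h)\,\frac{\sinh((1-\alpha)h)}h,
$$
which increases with $h$. So $1-e^{-a}$ is a convex function of $c(h)$ that vanishes at $0$ (this convexity also underlies \cite{GLM}). Hence $(1-e^{-a})/b$ increases with $h$.

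On the finitely many points involved, $f$ agrees with a constant plus a convex combination of functions $\max\{\cdot,\gamma\}$. By H\"older's inequality it is enough to prove, for each real $\gamma$, that
\begin{equation}\label{Eq:Hinge}
\E e^{-\max\{a,\gamma\}}\le e^{-\E\max\{b,\gamma\}}.
\end{equation}
Let $A_1=\{b>\gamma\}$, $A_0=\{b\le\gamma\}$, and $p=P(A_1)$. The cases $p=0$ and $p=1$ are immediate. Otherwise put $a_j=-\ln\E[e^{-a}|A_j]$ and $b_j=\E[b|A_j]$. Then $b_0\le\gamma\le b_1$ and
\begin{equation}\label{Eq:Balance}
pe^{-a_1}+(1-p)e^{-a_0}=e^{-pb_1-(1-p)b_0}.
\end{equation}

We claim that $a_0\le b_0$. Let
$$
\chi=1+a_0-e^{a_0-a}=e^{a_0}(1-e^{-a})-(e^{a_0}-1-a_0).
$$
The first form gives $\E[\chi|A_0]=a_0$, and the second shows that $\chi/b$ increases with $h$. If $a_0>b_0$, then $\chi>b$ somewhere on $A_0$, hence everywhere on $A_1$, and so $\E\chi>\E b$. But $\E\chi=1+a_0-e^{a_0-\E b}\le\E b$. This proves the claim.

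Jensen's inequality in \eqref{Eq:Balance} gives $pa_1+(1-p)a_0\ge pb_1+(1-p)b_0$, so $a_1\ge b_1$. Consider the convex function
$$
\Phi(x)=\ln\big(pe^{-a_1}+(1-p)e^{-x}\big)+pb_1+(1-p)x.
$$
We have $\Phi(b_0)\le0$ by \eqref{Eq:Balance} and $a_0\le b_0$, and $\Phi(b_1)\le0$ by $a_1\ge b_1$. Hence $\Phi(\gamma)\le0$. The left side of \eqref{Eq:Hinge} is at most $pe^{-a_1}+(1-p)e^{-\gamma}$, so \eqref{Eq:Hinge} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemma:Main}]
By continuity we may assume that $p_{X,Y}(0,y)$ and $p_{X,Y}(1,y)$ are positive and distinct for each $y$. Define the i.i.d.\ variables $h_i=\frac12|\ln(p_{X,Y}(0,Y_i)/p_{X,Y}(1,Y_i))|$. Given $Y^n$, the word $X^n$ is a fixed translate of the noise of the channels $B_{h_1},\dots,B_{h_n}$. Translation permutes the cosets $\cK_s$, so for each $y^n$,
\begin{align*}
\sum_s\Big(\sum_{x^n\in\cK_s}p(x^n|y^n)^\alpha\Big)^{1+\rho}&=2^{k\rho}e^{-\rho\Gamma(h_1,\dots,h_n)},\\
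H(X^n|S,Y^n=y^n)&=k\ln2-J\big(c(h_1),\dots,c(h_n)\big).
\end{align*}
The same identities with $n=k=1$ show that the number $t$ in \eqref{Eq:Main} is the one in Lemma~\ref{Lemma:Mixture}. We obtain
\begin{align*}
e^{-\rho[k\ln2-H_\alpha(X^n|S,Y^n)]}=\E e^{-\rho\Gamma(h_1,\dots,h_n)}
&\stackrel{(a)}{\le}\E e^{-\rho J(c_\alpha(h_1),\dots,c_\alpha(h_n))}\\
&\stackrel{(b)}{\le}e^{-\rho\E J(tc(h_1),\dots,tc(h_n))}\\
&\stackrel{(c)}{\le}e^{-\rho t\E J(c(h_1),\dots,c(h_n))}=e^{-\rho t[k\ln2-H(X^n|S,Y^n)]}.
\end{align*}
Here (a) is Lemma~\ref{Lemma:Order} and (c) is Lemma~\ref{Lemma:Scaling}(b). For (b), apply Lemma~\ref{Lemma:Mixture} to one coordinate at a time. At step $i$ we fix $h_{i+1},\dots,h_n$ and take
$$
f(x)=\E_{h_1,\dots,h_{i-1}}J\big(tc(h_1),\dots,tc(h_{i-1}),x,c_\alpha(h_{i+1}),\dots,c_\alpha(h_n)\big),
$$
which is convex with slopes in $[0,1]$ by Lemma~\ref{Lemma:Scaling}(a).
\end{proof}

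\subsection{Tightness of the exponent}

No better exponent can be guaranteed from $I(S;Y^n)$ alone. In fact, both extremes can be identified.

\begin{theorem}\label{Thm:Tight}
Let $q$ be uniform, $0<\theta\le1$, and $0<R<\theta I$. For every sequence of matrices of growing length whose parameters \eqref{Eq:theta} tend to $\theta$,
$$
\theta E_r(R/\theta)\le\liminf\frac{-\ln P_e}n\le\limsup\frac{-\ln P_e}n\le\min\{E_r(R),\,\theta I-R\}.
$$
Each of the two outer values is the limit for some such sequence.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{Thm:Packing}. Let $\pi$ be the probability, given $(S,X^n,Y^n)$, that a fresh draw from $q_S$ has likelihood at least that of $X^n$. With ties broken at random, $P_e$ lies between $\bar P/2$ and $\bar P$, where $\bar P=\E[1-(1-\pi)^{M-1}]$. By concavity, $\bar P/(M-1)$ is nonincreasing in $M$. Writing $\bar E(R)$ for the upper limit in the theorem, we get
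\begin{equation}\label{Eq:Slope}
\bar E(R)\le\bar E(R')+R'-R,\qquad R'\ge R.
\end{equation}

Given $S$ and the code, the mutual information between the message and $Y^n$ is at most $I(X^n;Y^n|S)$. Fano's inequality thus gives $\bar E(R')=0$ for $R'>\theta I$, and \eqref{Eq:Slope} yields $\bar E(R)\le\theta I-R$.

The ensemble is unchanged when one uniformly random word is added to all codewords. So it has the same $P_e$ on the symmetric channel $\bar w(d,y|x)=\frac12w(y|x+d)$, $d\in\F_2$, which has the same $E_0$. The sphere-packing bound for $\bar w$ gives $\bar E(R')\le E_r(R')$ for $R'>R_{\rm cr}$. Letting $R'\downarrow\max\{R,R_{\rm cr}\}$ in \eqref{Eq:Slope} gives $\bar E(R)\le E_r(R)$. For the empty matrix this is Gallager's tightness theorem \cite{GallagerTight}.

To attain the lower value, let $S$ consist of the first $r=n-\lceil\theta n\rceil$ bits. Then $I(S;Y^n)=rI$. The code is an unconstrained random code of length $\lceil\theta n\rceil$ with rate tending to $R/\theta$, so its exponent, normalized by $n$, is $\theta E_r(R/\theta)$.

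For $\theta=1$ the two outer values coincide. For $\theta<1$, let $\cK_0$ be a uniformly random subspace of dimension $k=\lfloor n\theta I/\ln2\rfloor$. Given $(X^n,Y^n)$, a competing codeword equals $X^n$ with probability $2^{-k}$ and equals any other given word with probability at most $2^{-n}$. The argument for \eqref{Eq:Gallager} then bounds the mean of $P_e$ by $e^{nR}2^{-k}+e^{-nE_r(R)}$. The same argument, with all other words of $\cK_S$ as competitors, shows that $X^n$ can be decoded from $(S,Y^n)$ with mean error at most $e^{-nE_r(\theta I)}$. By Markov's inequality, some subspace meets both bounds within a factor of $3$. For these subspaces $I(X^n;Y^n|S)=n\theta I+o(n)$ by Fano's inequality, and the upper value is attained.
\end{proof}

\subsection{Non-uniform input distributions}

Theorem~\ref{Thm:Packing} is false without the assumption on $q$. Take $q(1)=1/3$, the checks $x_{2i-1}+x_{2i}$, and an erasure channel that delivers each bit with a small probability $\epsilon$. Two codewords differ at a given position with probability $2/5$. They agree at all delivered positions with probability $(1-\frac45\epsilon+O(\epsilon^2))^{n/2}$, so the exponent is at most $\frac25\epsilon+O(\epsilon^2)$ at every rate. On the other hand, $E_0(1)=\frac49\epsilon+O(\epsilon^2)$, and $\theta\to H(X_1|X_1+X_2)/H(X_1)=0.92\ldots>\frac9{10}$ as $\epsilon\to0$. Thus \eqref{Eq:Packing} fails when $\epsilon$ and then $R$ are small and $n$ is large.

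Lemma~\ref{Lemma:Main} still gives useful bounds. Let $\Delta(q)\defn r\ln2-H(S|Y^n)\ge0$, computed with input distribution $q$. The bracket in \eqref{Eq:Main} equals $n[\ln2-H(X|Y)]-\Delta(q)$. Since $t\le1$, it follows that
\begin{equation}\label{Eq:Chain}
H_\alpha(X^n|S,Y^n)\le nH_\alpha(X|Y)-H(S|Y^n).
\end{equation}

\begin{theorem}\label{Thm:General}
Let $\sH$ be arbitrary and $0<\rho\le1$.

(a) If $\ell\defn|\ln(q(0)/q(1))|>0$, then for every $\eta>0$,
$$
P_e\le e^{-n\eta^2/(2\ell^2)}+\exp\Big\{-n\rho\Big[H(X)-H_\alpha(X|Y)-\tfrac1nI(S;Y^n)-\eta-R\Big]\Big\}.
$$

(b) For any $q$, let $q^{(\rho)}$ be the distribution proportional to $q^{1+\rho}$. Then
$$
\big(\E[P_e(S)^\alpha]\big)^{1/\alpha}\le\exp\big\{-n[E_0(\rho)-\rho R]+\rho\,\Delta(q^{(\rho)})\big\}.
$$
\end{theorem}

As $\rho\to0$ we have $H_\alpha(X|Y)\to H(X|Y)$. So part (a) gives a positive exponent on the whole range of rates in \cite{Packing}.

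\begin{proof}
(a) Call $x^n\in\cK_s$ light if $q_s(x^n)\le\kappa\defn e^{-H(X^n|S)+n\eta}$. Flipping one coordinate changes $\ln q^n(x^n)$ by $\pm\ell$. It maps cosets bijectively onto cosets, so it changes $\ln p_S(x^n\sH^T)$ by at most $\ell$. Thus $\ln q_S(X^n)$ has differences bounded by $2\ell$, and its mean is $-H(X^n|S)$. By McDiarmid's inequality \cite{BLM}, $X^n$ fails to be light with probability at most $e^{-n\eta^2/(2\ell^2)}$.

ML decoding does at least as well as choosing the light codeword that maximizes $p(x^n,y^n)=q^n(x^n)w^n(y^n|x^n)$. Given a light transmitted word $x^n\in\cK_s$ and an output $y^n$, this rule errs with probability at most
$$
\Big(e^{nR}\kappa\sum_{\tilde x^n\in\cK_s}\big(p(\tilde x^n,y^n)/p(x^n,y^n)\big)^\alpha\Big)^\rho.
$$
The mean of this expression is $(e^{nR}\kappa)^\rho e^{\rho H_\alpha(X^n|S,Y^n)}$. Now use \eqref{Eq:Chain} and $H(X^n|S)+H(S|Y^n)=nH(X)-I(S;Y^n)$.

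(b) Let $\omega=\sum_xq(x)^{1+\rho}$, and compute entropies with input distribution $q^{(\rho)}$. Then $e^{-E_0(\rho)}=\omega e^{\rho H_\alpha(X|Y)}$, where $E_0$ and $p_S$ still refer to $q$. By \eqref{Eq:Gallager} with $\mu=q_s$, and then by \eqref{Eq:Chain},
$$
\sum_sp_S(s)^{1+\rho}P_e(s)\le e^{n\rho R}\omega^ne^{\rho H_\alpha(X^n|S,Y^n)}\le e^{-n[E_0(\rho)-\rho R]-\rho H(S|Y^n)}.
$$
H\"older's inequality over the $2^r$ values of $s$ shows that $(\E[P_e(S)^\alpha])^{1/\alpha}$ is at most $2^{r\rho}$ times the left side.
\end{proof}

\section{Application to polar parity-check matrices}\label{Sect:Polar}

Let $n$ be a power of two, let $G_n$ be the $n\times n$ Kronecker power of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, and put $U^n=X^nG_n^{-1}$. Fix $0<\beta<1/2$. As in \cite{Packing}, the polar matrix designed for $q$ is defined by $S=U_\cF$, where
$$
\cF=\big\{i:H(U_i|Y^n,U^{i-1})>2^{-n^\beta}\ln2\big\}.
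$$
The only polarization result we need is $|\cF|\ln2=nH(X|Y)+o(n)$ \cite{Source,AT}. The chain rule gives
$$
H(S|Y^n)\ge\sum_{i\in\cF}H(U_i|Y^n,U^{i-1})\ge nH(X|Y)-n2^{-n^\beta},
$$
and therefore, as observed in \cite{Packing},
\begin{equation}\label{Eq:Polar}
I(S;Y^n)\le\Delta(q)=o(n).
\end{equation}

\begin{corollary}\label{Cor:Polar}
Let $0<R<I$.

(a) If $q$ is uniform and $\sH$ is the polar matrix designed for $q$, then $-\frac1n\ln P_e\to E_r(R)$.

(b) Let $q$ be arbitrary, let $\rho$ attain the maximum in $E_r(R)$, and let $\sH$ be the polar matrix designed for $q^{(\rho)}$. Then $P_e(S)\le e^{-nE_r(R)+o(n)}$ with probability tending to one.
\end{corollary}

\begin{proof}
By \eqref{Eq:Polar}, part (a) is Theorem~\ref{Thm:Tight} with $\theta=1$. In part (b) we have $\rho>0$ because $R<I$. Apply \eqref{Eq:Polar} to $q^{(\rho)}$, then Theorem~\ref{Thm:General}(b) and Markov's inequality.
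\end{proof}

In part (a), one matrix serves all rates below $I$, although its cosets have only $e^{nI+o(n)}$ words. On a symmetric channel above the critical rate, no code has a better exponent. In part (b) the matrix may depend on $R$. Optimizing $q$ there gives the full random-coding exponent of any binary-input channel.

The codes of \cite{Packing} give up the linear structure and the fast encoder of polar codes. For uniform $q$, the exponent $E_r(R)$ can be reached with an affine code and a fast encoder. Map a message $d\in\F_2^{k'}$, where $k'=\lfloor nR/\ln2\rfloor$, to $x^n=u^nG_n$ with
$$
u_\cF=S,\qquad u_{\cF^c}=d\,\mathsf{T}+b.
$$
Here $\mathsf T$ is a uniformly random $k'\times k$ Toeplitz matrix, $b$ is a uniformly random vector, and $S$, $\mathsf T$, $b$ are independent. For $d\ne0$ the vector $d\,\mathsf T$ is uniform. So, given $S$, the codewords are uniform on $\cK_S$ and pairwise independent, and Theorem~\ref{Thm:Packing} gives $P_e\le e^{-nE_r(R)+o(n)}$. Encoding takes one polynomial multiplication and one polar transform, that is, $n(\log n)^{O(1)}$ operations. Linear precoding of polar codes is a familiar device (see, e.g., \cite{TM}); the theorem supplies the exponent of this precoder.

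\section{Summary}\label{Sect:Summary}

For uniform binary inputs, the quantity $I(S;Y^n)$ controls the reliability of a parity-check ensemble as well as its rate. Among matrices with a given value of this quantity, fixing individual bits gives the worst exponent and random checks give the best. Polar parity checks lose nothing. All the bounds concern ML decoding, and no efficient decoder is claimed. For non-uniform inputs, the exact worst-case exponent remains open.

\end{document}
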